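# The optimal cost of forecasting unstable processes with infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the errors of a nonexplosive autoregression have more than two moments, the accumulated cost of forecasting with estimated coefficients is of order $\log T$. We determine what replaces this rate for i.i.d. errors with tails of order $x^{-\alpha}$, $0<\alpha<2$, in a model started at zero with at least one unknown stable coefficient. If the error density has finite Fisher information, every forecaster pays at least $(\log T)^{2/\alpha-o(1)}$ almost surely, for almost every value of the stable coefficients. This holds even if the unit roots and the error law are known. An integral test decides exactly which almost sure bounds on the cost are attainable. One forecaster attains them all, given only a bound on the order and a finite list containing the unit root factor.

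For symmetric errors with Pareto-type tails, least squares is far from this optimum. It pays $(\log T)^{4/\alpha+o(1)}$ when the unit roots are imposed. When the unit roots are simple and real and are estimated, it pays at least order $T^{2/\alpha-1}$ in probability.

## 1. Introduction

A forecaster who must learn the coefficients of a time series model pays for doing so at every step. Consider the autoregression

$$\phi(B)y_t=\epsilon_t\quad(t\ge1),\qquad \phi(z)=U(z)(1-\theta_1z-\cdots-\theta_qz^q), \tag{1}$$

where $B$ is the backshift, the $\epsilon_t$ are i.i.d., and $y_t=\epsilon_t=0$ for $t\le0$. The real polynomial $U$ satisfies $U(0)=1$ and has all its roots on the unit circle; $U=1$ is allowed. We take $q\ge1$ and $\theta\in\Theta_q$, the open set on which the second factor has no root in the closed unit disc. Since $\theta_q$ may vanish, $q$ is only a bound on the stable order.

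A *forecaster* is any sequence of measurable functions $\hat y_t=\hat y_t(y_1,\dots,y_{t-1})$. Its accumulated cost is

$$C_T=\sum_{t=1}^T\delta_t^2,\qquad \delta_t=\hat y_t-(y_t-\epsilon_t). \tag{2}$$

This quantity makes sense without a variance. The excess loss $(y_t-\hat y_t)^2-\epsilon_t^2$ has conditional mean $\delta_t^2$ when $E\epsilon_t=0$, and conditional median $\delta_t^2$ when $\epsilon_t$ is symmetric.

Suppose first that the errors are centred, with variance $\sigma^2$ and a finite moment of higher order. Wei [16] found the limit in probability of $C_T/\log T$ for recursive least squares. Lin and Wei [11] proved almost sure convergence when $U=1-z^2$, and concluded that imposing a simple real unit root saves $2\sigma^2\log T$. Ing, Lin and Yu [10] treat multistep forecasts. For Gaussian errors the logarithmic rate cannot be improved, by the lower bound of Rissanen [15] and its extension to nonstationary models by Ploberger and Phillips [13].

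For errors with tail index $\alpha<2$, earlier work concerns prediction with known coefficients (Cline and Brockwell [4]) or estimation at a single sample size. Under symmetric Pareto-type tails, least squares estimates stable coefficients at rate $(T/\log T)^{1/\alpha}$ (Davis and Resnick [7]) and a unit root at rate $T$ (Chan and Tran [2]). M-estimators and maximum likelihood reach $T^{1/\alpha}$ for stable coefficients [1, 5]. We know of no earlier result on $C_T$ in this setting.

Since the squared regressors sum to order $T^{2/\alpha}$, the rate $T^{1/\alpha}$ suggests a bounded cost for each doubling of the sample, and hence $\log T$ again. In this paper we show that no forecaster achieves this. Among $\log T$ doublings, some shock has a square about $(\log T)^{2/\alpha}$ times the sum of all earlier squares. The response to that shock has to be forecast from the earlier data.

The table compares Gaussian errors with symmetric $\alpha$-stable or Student $t_\alpha$ errors, for a model with $d\in\{1,2\}$ simple real unit roots. The last column is proved here.

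| Forecaster | Gaussian | Tail index $\alpha<2$ |
|---|---|---|
| Best possible, for almost every $\theta$ | $q\sigma^2\log T$ | $(\log T)^{2/\alpha+o(1)}$ a.s. |
| Least squares, unit roots imposed | $q\sigma^2\log T$ | $(\log T)^{4/\alpha+o(1)}$ a.s. |
| Least squares, unit roots estimated | $(q+2d)\sigma^2\log T$ | at least order $T^{2/\alpha-1}$ in probability |

Section 2 proves the lower bound and constructs a forecaster that matches it. Section 3 treats least squares, and Section 4 gives conclusions.

## 2. Main theorem

Write $\epsilon$ for a generic error and fix $0<\alpha<2$. We assume (T) throughout, and (F) only where stated.

**(T)** $x^\alpha P(|\epsilon|>x)$ is bounded away from $0$ and $\infty$ for $x\ge1$.

**(F)** $\epsilon$ has an absolutely continuous density $f$ with $I=\int (f')^2/f<\infty$.

The letters $c,C$ denote positive constants that may change from line to line. Put

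$$a_t=t^{1/\alpha},\quad W_t=\sum_{s\le t}\epsilon_s^2,\quad w_t=U(B)y_t,\quad x_t=(w_{t-1},\dots,w_{t-q})',$$

and let $\mathcal F_t=\sigma(\epsilon_1,\dots,\epsilon_t)$. Then $w_t=\theta'x_t+\epsilon_t$ and $x_{t+1}=Ax_t+e_1\epsilon_t$, where $A$ is the companion matrix. We have $\|A^i\|\le C\rho^i$ for some $0<\rho<1$, uniformly on compact subsets of $\Theta_q$. Hence

$$|x_t|\le C\sum_{i\ge1}\rho^i|\epsilon_{t-i}|,\qquad E|x_t|^{\alpha/2}\le C,\qquad \sum_{s\le t+1}|x_s|^2\le CW_t. \tag{3}$$

Integrating (T) and using the subadditivity of $\min(1,\cdot)$ gives, for $v>0$,

$$E\min(1,\epsilon^2/v)\le Cv^{-\alpha/2},\qquad P(W_t>v)\le Ctv^{-\alpha/2}. \tag{4}$$

For all real $\mu$ and all $h\ge1$,

$$P(|\mu+\epsilon|>h)\ge ch^{-\alpha},\qquad P(|\mu+\epsilon^2|>h)\ge ch^{-\alpha/2}. \tag{5}$$

To see the first bound, choose $D$ with $P(|\epsilon|<D)\ge1/2$. Use the event $|\epsilon|<D$ if $|\mu|>h+D$, and the event $|\epsilon|>2h+D$ otherwise. The second bound is proved in the same way.

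Finally, let events $E_i$ be adapted to a filtration $(\mathcal G_i)$, and put $p_i=P(E_i\mid\mathcal G_{i-1})$. Then

$$P\Big(\text{none of }E_1,\dots,E_k\text{ occurs},\ \sum_{i\le k}p_i\ge x\ \Big|\ \mathcal G_0\Big)\le e^{-x}, \tag{6}$$

because $\prod_{i\le k}1_{E_i^c}e^{p_i}$ is a supermartingale.

The first lemma turns a one-step bound into bounds on the accumulated cost.

**Lemma 1.** *Let $\delta_t$ be adapted to $(\mathcal G_t)$. Fix an integer $j\ge1$ and $\nu,\gamma,\eta>0$. Suppose that for $t\ge t_0$ and $1\le K\le t^\eta$ there is an event $G_{t,K}\in\mathcal G_{t-j}$ with $P(G_{t,K}^c)\le CK^{-\gamma}$, on which*

$$P(\delta_t^2>v\mid\mathcal G_{t-j})\ge\frac{c}{K^2\,t\,v^{\nu}}\qquad(1\le v\le t^\eta). \tag{7}$$

*Then the following hold.*

*(i) For $T\ge T_0$ and $(\log T)^{-1/\nu}\le x\le1$,*
$$P\{C_T\le x(\log T)^{1/\nu}\}\le C'x^{\gamma\nu/3},$$
*where $T_0$ and $C'$ depend only on the constants in the hypothesis.*

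*(ii) $\liminf \log C_T/\log\log T\ge1/\nu$ a.s.*

*(iii) If $b(t)\ge1$ and $\sum_t t^{-1}b(t)^{-\nu}=\infty$, then $\limsup C_T/b(T)=\infty$ a.s.*

*Proof.* (i) Take $v=x(\log T)^{1/\nu}$ and $K=x^{-\nu/3}$. For large $T$, both lie in $[1,T^{\eta/2}]$. Give weight $1/t$ to each multiple $t$ of $j$ in $(\sqrt T,T]$. The total weight is at least $c\log T$.

By Markov's inequality, the times at which $G_{t,K}$ holds carry at least half the weight, except with probability $2CK^{-\gamma}$. In that case the conditional probabilities in (7) sum to at least $c\log T/(K^2v^\nu)=cK$. By (6),
$$P(C_T\le v)\le2CK^{-\gamma}+e^{-cK}\le C'K^{-\gamma}.$$

(ii) Apply (i) at $T_i=\lceil\exp 2^i\rceil$ with $x=(\log T_i)^{-\eta'}$, for arbitrarily small $\eta'>0$. The bounds are summable in $i$. The Borel–Cantelli lemma and the monotonicity of $C_T$ give the claim.

(iii) Fix $L,K\ge1$ and give $t$ the weight $t^{-1}b(t)^{-\nu}$. The times with $Lb(t)>t^\eta$ have finite total weight, so we discard them. Among the remaining times, keep a residue class modulo $j$ of infinite weight.

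Apply Markov's inequality as in (i) to longer and longer initial segments. It shows that the times at which $G_{t,K}$ holds have infinite total weight with probability at least $1-2CK^{-\gamma}$. On that event, (7) and the conditional Borel–Cantelli lemma give $\delta_t^2>Lb(t)$ infinitely often. Let $K\to\infty$ and then $L\to\infty$. □

The next lemma verifies (7) for an arbitrary forecaster. As in the van Trees inequality [9], we differentiate the joint density of the parameter and the data. Here this is used to bound the height of the posterior density just after a rare shock.

**Lemma 2.** *Assume (F). Fix $U$ and $\theta_2,\dots,\theta_q$, and take a compact interval of values of $\theta_1$ for which $\theta\in\Theta_q$. Draw $\theta_1$, independently of the errors, from a continuously differentiable density $g$ that is positive inside this interval and zero elsewhere.*

*Under the joint law, every forecaster satisfies the hypothesis of Lemma 1 with $\mathcal G_t=\sigma(y_1,\dots,y_t)$, $j=2$ and $\nu=\alpha/2$. The constants do not depend on the forecaster.*

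*Proof.* Given $\mathcal G_t$, the density $g_t$ of $\theta_1$ is proportional to $g(\theta_1)\prod_{s\le t}f(w_s-\theta'x_s)$. It is absolutely continuous and compactly supported. Its logarithmic derivative is

$$S_t=\frac{g'}{g}(\theta_1)+\sum_{s\le t}w_{s-1}\ell(\epsilon_s),\qquad \ell=-f'/f,$$

where $E\ell(\epsilon)=0$ and $E\ell(\epsilon)^2=I$. Therefore

$$\sup g_t\le\int|g_t'|=E(|S_t|\mid\mathcal G_t)=:N_t. \tag{8}$$

The variable $R_t=\sum_{s\le t}w_{s-1}^2$ is $\mathcal G_{t-1}$-measurable. On $\{R_t\le r\}$, the sum in $S_t$ agrees with the martingale $\sum_{s\le t}w_{s-1}\ell(\epsilon_s)1\{R_s\le r\}$, whose variance is at most $Ir$. Hence $E(N_t;R_t\le r)\le C+\sqrt{Ir}$. Taking $r=Ka_t^2$ and using (3) and (4), we obtain
$$P(N_t>Ka_t)\le CK^{-\alpha/2}+CK^{-1/2}.$$
Thus the event
$$G=\{N_{t-1}\le Ka_t,\ |x_t|\le K\}\in\mathcal G_{t-1}$$
has $P(G^c)\le CK^{-\gamma}$, with $\gamma=\min(\alpha,1)/2$.

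Choose $\eta>0$ with $2\eta<1/\alpha-1/2$, and let $1\le K,v\le(t+1)^\eta$. Put
$$h=4DK\sqrt v\,a_t,\qquad H=\{|w_t|>h\},$$
where $D\ge1$ will be chosen below. For large $t$ we have $h^{\alpha/2}\le a_t$, and $|\theta'x_t|\le h/2$ on $G$. So, on $G$,
$$ch^{-\alpha}\le P(H\mid\mathcal G_{t-1},\theta_1)\le Ch^{-\alpha}.$$
Also $|S_t|\le|S_{t-1}|+K|\ell(\epsilon_t)|$ on $G$. The Cauchy–Schwarz inequality then gives

$$E(N_t1_H\mid\mathcal G_{t-1})=E(|S_t|1_H\mid\mathcal G_{t-1})\le Ch^{-\alpha}N_{t-1}+CKh^{-\alpha/2}\le CKa_th^{-\alpha}.$$

The constants $c,C$ here do not depend on $D$. By Markov's inequality we can therefore fix $D$ so large that, on $G$,
$$P(H\cap\{N_t\le DKa_t\}\mid\mathcal G_{t-1})\ge ch^{-\alpha}.$$

Now $\delta_{t+1}$ equals a $\mathcal G_t$-measurable variable minus $\theta_1w_t$. On $H\cap\{N_t\le DKa_t\}$, (8) gives
$$P(\delta_{t+1}^2\le v\mid\mathcal G_t)\le 2\sqrt v\,N_t/h\le1/2.$$
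Hence, on $G$,
$$P(\delta_{t+1}^2>v\mid\mathcal G_{t-1})\ge ch^{-\alpha}\ge cK^{-2}t^{-1}v^{-\alpha/2}.\qquad\square$$

Large shocks also reveal the coefficients. Let $X_s$ be the matrix with rows $x_{s+1}',\dots,x_{s+q}'$, and put

$$\Lambda_s=\frac{|w_s|}{1+|x_s|},\qquad \xi_s=\max_{1\le i\le q}|\epsilon_{s+i}|,\qquad V_t=\sum_{s\le t}x_sx_s'.$$

**Lemma 3.** *There are constants $D_0,D_1$ with the following properties.*

*(i) If $\Lambda_s\ge D_0(1+\xi_s)$, then $X_s$ is invertible and $\|X_s^{-1}\|\le C/\Lambda_s$.*

*(ii) For each interval $J$ of $L$ positive integers there is an event $\Omega_J\in\mathcal F_{\max J}$ with $P(\Omega_J^c)\le CL^{-1/2}$ such that, for $h\ge1$,*
$$P(\Omega_J,\ \text{no }s\in J\text{ has }\Lambda_s>h\text{ and }\xi_s\le D_1\mid\mathcal F_{\min J-1})\le\exp(-cLh^{-\alpha}).$$

*(iii) For $v\ge1$, $P\{\lambda_{\min}(V_t)<v\}\le Ct^{-1/2}+\exp(-ctv^{-\alpha/2})$.*

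*Proof.* (i) For $1\le i\le q$,
$$x_{s+i}=w_sA^{i-1}e_1+O(|x_s|+\xi_s).$$
The vectors $A^{i-1}e_1$ form a triangular matrix with unit diagonal. So $X_s/w_s$ differs from a fixed invertible matrix by $O((1+\xi_s)/\Lambda_s)$. Since $|w_s|\ge\Lambda_s$, the claim follows.

(ii) Call $s$ *quiet* if it is a multiple of $q+1$ and $|x_s|\le D_1$. Let $\Omega_J$ be the event that $J$ contains at least $L/(4q+4)$ quiet times.

Cut the series in (3) at lag $\sqrt L$. The probability that the remainder exceeds $1$ somewhere in $J$ is at most $CL\rho^{\alpha\sqrt L/2}$. For large $D_1$, each truncated series is at most $D_1-1$ with probability at least $1/2$. These events are independent at distances greater than $\sqrt L$, so their count has variance $O(L^{3/2})$. Chebyshev's inequality gives $P(\Omega_J^c)\le CL^{-1/2}$.

The event $\{\Lambda_s>h,\ \xi_s\le D_1\}$ belongs to $\mathcal F_{s+q}$. At a quiet time, its probability given $\mathcal F_{s-1}$ is at least $ch^{-\alpha}$, by (5). Apply (6) along the multiples of $q+1$.

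(iii) If $s\le t-q$, then $V_t\succeq X_s'X_s$. Use (i) and (ii) with $J=\{1,\dots,t-q\}$ and $h$ a large constant multiple of $\sqrt v$. □

We can now define the forecaster $\hat y^*$. It is given $q$ and a finite list $\mathcal U$ of unit root factors containing $U$. For example, $\mathcal U$ may consist of all products of powers of $1-z$ and $1+z$ up to a given degree. At each time $n=2^m\ge8q$ it takes four steps.

1. Say that $\tilde U\in\mathcal U$ *passes* if $|\tilde U(B)y_t|\le n^{1/4}$ for at least half of the $t\in(n/2,n]$. Let $\hat U_n$ be a passing factor of least degree. Compute $w_t$ and $x_t$ using $\hat U_n$.
2. For $j=1,2,3$, find the $s$ that maximizes $\Lambda_s$ over $J_j=(jn/4,\,(j+1)n/4-q]$. Solve the $q$ equations $X_s\theta^{(j)}=(w_{s+1},\dots,w_{s+q})'$.
3. Let $\hat\theta_n$ be the coordinatewise median of the three solutions, truncated to $[-2^q,2^q]^q$. This cube contains $\Theta_q$.
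4. For $n<t\le2n$, forecast $\hat y_t^*=(1-\hat U_n(B))y_t+\hat\theta_n'x_t$.

Any fixed convention may be used for ties, for undefined steps and for the first few forecasts. Neither $\alpha$ nor the error law is needed. Estimating an autoregressive coefficient from an extreme ratio goes back at least to Davis and McCormick [6], and the median is the usual device for improving a tail bound.

**Lemma 4.** *Almost surely, $\hat U_n=U$ for all large $n=2^m$.*

*Proof.* By (3) and Markov's inequality, $U$ fails to pass with probability $O(n^{-\alpha/8})$.

Suppose $U$ does not divide $\tilde U$. Then $\tilde U/\phi=\sum\psi_iz^i$ has a pole on the unit circle. By partial fractions, $\psi_i=i^k(\tau_i+o(1))$ for some $k\ge0$, where $\tau_i$ is a bounded trigonometric sum with positive mean square. So for large $t$, at least $ct$ of the indices $i<t$ have $|\psi_i|\ge c$.

The Kolmogorov–Rogozin inequality [12, Chapter 2] states that, for independent $Y_i$ and $r>0$,
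$$Q\Big(\sum Y_i;r\Big)\le C\Big\{\sum(1-Q(Y_i;r))\Big\}^{-1/2},\qquad Q(Y;r)=\sup_xP(x\le Y\le x+r).$$
Apply it to $\tilde U(B)y_t=\sum_{i<t}\psi_i\epsilon_{t-i}$ with a small fixed $r$, and cover $[-n^{1/4},n^{1/4}]$ by intervals of length $r$. This gives $P(|\tilde U(B)y_t|\le n^{1/4})\le Cn^{-1/4}$ for $n/2<t\le n$. So $\tilde U$ passes with probability $O(n^{-1/4})$.

Both bounds are summable in $m$, and every proper multiple of $U$ has larger degree than $U$. □

These lemmas lead to the main result.

**Theorem 1.** *Assume model (1) and (T). Let $b(T)\ge1$ be nondecreasing, and put*

$$\mathcal I(b)=\sum_{T\ge1}\frac1{T\,b(T)^{\alpha/2}}.$$

*(a) Assume also (F). Take any forecaster, which may depend on $U$ and $f$. For Lebesgue almost every $\theta\in\Theta_q$,*

$$\liminf_{T\to\infty}\frac{\log C_T}{\log\log T}\ge\frac2\alpha\quad a.s., \tag{9}$$

*and, if $\mathcal I(b)=\infty$,*

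$$\limsup_{T\to\infty}\frac{C_T}{b(T)}=\infty\quad a.s. \tag{10}$$

*Moreover, for each compact $\mathcal K\subset\Theta_q$ there are $C,\gamma,T_0>0$, not depending on the forecaster, such that*

$$\int_{\mathcal K}P_\theta\{C_T\le x(\log T)^{2/\alpha}\}\,d\theta\le Cx^\gamma \tag{11}$$

*whenever $T\ge T_0$ and $(\log T)^{-2/\alpha}\le x\le1$.*

*(b) For every $U\in\mathcal U$ and every $\theta\in\Theta_q$, the forecaster $\hat y^*$ has $C_T=O_P((\log T)^{2/\alpha})$. If $\mathcal I(b)<\infty$, it has $C_T=o(b(T))$ a.s.*

*Proof.* (a) By Lemmas 1 and 2, (9) and (10) hold almost surely under the joint law of Lemma 2. They therefore hold $P_\theta$-a.s. for almost every $\theta_1$ in the interval. Cover $\Theta_q$ by countably many boxes and apply Fubini's theorem.

For (11), cover $\mathcal K$ by finitely many closed boxes, each lying in the interior of a larger closed box within $\Theta_q$. Apply Lemma 2 on the larger box. Its constants are uniform in $\theta_2,\dots,\theta_q$, and $g$ is bounded below on the smaller box. Now integrate the bound of Lemma 1(i) over $\theta_2,\dots,\theta_q$.

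(b) By Lemma 4, replacing every $\hat U_n$ by $U$ changes $C_T$ by $O(1)$ a.s. We make this replacement.

Fix $n=2^m$ and let $1\le\zeta\le c_0a_n$, with $c_0$ small. Put $h=a_n\zeta^{-1/8}$. Since $\Lambda_s\le|\theta|+|\epsilon_s|$, a union bound gives

$$P(\text{some }s\in J_j\text{ has }\Lambda_s>h,\ \xi_s>\zeta^{7/8}\mid\mathcal F_{jn/4})\le Cnh^{-\alpha}\zeta^{-7\alpha/8}=C\zeta^{-3\alpha/4}.$$

By Lemma 3(ii), the conditional probability that $\Omega_{J_j}$ holds and $\max_{J_j}\Lambda_s\le h$ is at most $\exp(-c\zeta^{\alpha/8})$.

On $\Omega_{J_j}$, outside these two events, the selected time has $\Lambda_s>h$ and $\xi_s\le\zeta^{7/8}\le c_0h$. Lemma 3(i) then gives
$$|\theta^{(j)}-\theta|=|X_s^{-1}(\epsilon_{s+1},\dots,\epsilon_{s+q})'|\le C\zeta/a_n.$$
Thus

$$P(\Omega_{J_j},\ a_n|\theta^{(j)}-\theta|>C\zeta\mid\mathcal F_{jn/4})\le C\zeta^{-3\alpha/4}. \tag{12}$$

Define the $\mathcal F_n$-measurable quantities
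$$\Omega_m=\Omega_{J_1}\cap\Omega_{J_2}\cap\Omega_{J_3}\cap\{|x_{n+1}|\le a_n\},\qquad Z_m=a_n|\hat\theta_n-\theta|\,1_{\Omega_m}.$$
By (3) and Lemma 3, $P(\Omega_m^c)\le Cn^{-1/2}$. So $\Omega_m$ holds for all large $m$, almost surely.

The event in (12) belongs to $\mathcal F_{(j+1)n/4}$, and the median can be inaccurate only if two of the three solutions are. Successive conditioning gives $P(Z_m>C\zeta)\le C\zeta^{-3\alpha/2}$ for $1\le\zeta\le c_0a_n$. The truncation ensures $Z_m\le Ca_n$. Consequently

$$\sup_mEZ_m^\alpha<\infty. \tag{13}$$

Let $Y_m=(C_{2n}-C_n)1_{\Omega_m}$. The recursion for $x_t$ gives
$$Y_m\le CZ_m^2\{1+(W_{2n}-W_n)/a_n^2\},$$
and $W_{2n}-W_n$ is independent of $Z_m$. By (4), (13) and subadditivity,

$$E\min(1,Y_m/v)\le Cv^{-\alpha/2}\qquad(v>0). \tag{14}$$

It follows that $P(\sum_{m\le k}Y_m>v)\le Ckv^{-\alpha/2}$, which proves the bound in probability.

If $\mathcal I(b)<\infty$, then $\sum_mb(2^m)^{-\alpha/2}<\infty$. By (14), $\sum_mY_m/b(2^m)<\infty$ a.s. Kronecker's lemma gives $\sum_{m\le k}Y_m=o(b(2^k))$. Taking $2^k<T\le2^{k+1}$ completes the proof. □

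**Remark 1.** Under (T) and (F), the almost sure bound
$$C_T=O\big(\{\log T\,(\log\log T)^{r}\}^{2/\alpha}\big)$$
is attained at every $\theta$ when $r>1$. When $r\le1$, no forecaster attains it on a set of positive measure. A null set must be excluded, since a forecaster that guesses $\theta$ pays nothing when the guess is right.

**Remark 2.** Part (a) needs some smoothness condition. Suppose $q=1$, $U$ is known and the errors are integers. If $w_s$ is the first nonzero value, then $w_{s+1}-\theta w_s\in\mathbb Z$ leaves finitely many candidates for $\theta$. By (13), $\hat\theta_n\to\theta$ a.s. Rounding $\hat\theta_n$ to the nearest candidate therefore gives $C_T=O(1)$ a.s.

**Remark 3.** In [11, 16] the cost is asymptotically proportional to the log determinant of the design matrix. Here (3) and (4) still give $\log\det V_T\le C\log T$ eventually. Under (F), (9) shows that for almost every $\theta$ no forecaster has a cost of that order.

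## 3. Implications for the least squares forecast

Theorem 1 gives a benchmark for the two forecasts compared by Lin and Wei. In this section (F) is not needed, and we assume instead:

**(S)** $\epsilon$ is symmetric, and $x^\alpha P(|\epsilon|>x)$ has a finite positive limit as $x\to\infty$.

Symmetric $\alpha$-stable and Student $t_\alpha$ errors satisfy (T), (F) and (S).

First suppose that $U$ is imposed and $\theta$ is estimated by recursive least squares. Then
$$\delta_t=x_t'V_{t-1}^{-1}M_{t-1},\qquad M_t=\sum_{s\le t}x_s\epsilon_s,$$
with any convention while $V_{t-1}$ is singular.

Let $\mathcal A$ be generated by all the $|\epsilon_t|$. Given $\mathcal A$, the signs are independent and $M_t$ is a martingale. Doob's inequality gives

$$E\Big(\max_{t\le n}|M_t|^2\ \Big|\ \mathcal A\Big)\le C\sum_{t\le n}\sum_{i\ge1}\rho^{2i}\epsilon_t^2\epsilon_{t-i}^2. \tag{15}$$

**Theorem 2.** *Assume (1) and (S). For every $U$ and every $\theta\in\Theta_q$, least squares with $U$ imposed satisfies*

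$$\lim_{T\to\infty}\frac{\log C_T}{\log\log T}=\frac4\alpha\quad a.s.$$

*Proof. Lower bound.* We check the hypothesis of Lemma 1 with $\mathcal G_t=\mathcal F_t$, $j=3$, $\nu=\alpha/4$ and $\eta=1/4$. Let
$$G=\{|x_{t-1}|\le K,\ \lambda_{\min}(V_{t-1})\ge t,\ \operatorname{tr}V_{t-1}\le Ka_t^2\}\in\mathcal F_{t-2}.$$
By (3), (4) and Lemma 3(iii), $P(G^c)\le CK^{-\alpha/2}$.

Given $\mathcal F_{t-2}$, the variable $e_1'V_{t-1}^{-1}x_t$ is affine in $\epsilon_{t-1}$. On $G$ its slope is at least $1/(Ka_t^2)$. The error law has two distinct support points. So with conditional probability at least $c$,
$$|\epsilon_{t-1}|\le C\qquad\text{and}\qquad|e_1'V_{t-1}^{-1}x_t|\ge c/(Ka_t^2).$$
In that case $x_t'V_{t-1}^{-1}x_t\le CK^2/t\le1$ for large $t$. Hence
$$\kappa:=e_1'V_t^{-1}x_t=\frac{e_1'V_{t-1}^{-1}x_t}{1+x_t'V_{t-1}^{-1}x_t}\qquad\text{satisfies}\qquad|\kappa|\ge \frac c{Ka_t^2}.$$

Next,
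$$\delta_{t+1}=(Ax_t+e_1\epsilon_t)'V_t^{-1}(M_{t-1}+x_t\epsilon_t)=\kappa(\epsilon_t^2+\mu_1\epsilon_t+\mu_0),$$
where $\kappa,\mu_0,\mu_1$ are $\mathcal F_{t-1}$-measurable. For at least one of the two signs of $\epsilon_t$, the last bracket has modulus at least $|\epsilon_t^2+\mu_0|$. Symmetry and (5) now give, on $G$,
$$P(\delta_{t+1}^2>v\mid\mathcal F_{t-2})\ge c(Ka_t^2\sqrt v)^{-\alpha/2}\ge cK^{-2}t^{-1}v^{-\alpha/4}.$$
Lemma 1(ii) yields the lower bound.

*Upper bound.* Fix $\eta>0$ and let $n=2^m$. By Lemma 3(iii), $\lambda_{\min}(V_{n/2})\ge a_n^2m^{-\eta}$ for all large $m$, almost surely. Then (3) gives

$$C_n-C_{n/2}\le Cm^{2\eta}a_n^{-4}W_n\max_{t\le n}|M_t|^2. \tag{16}$$

We shall prove that

$$\sum_m\frac{\Delta_m}{m^{4/\alpha+\eta}}<\infty\quad a.s.,\qquad \Delta_m=a_n^{-4}\sum_{s,t\le n}\sum_{i\ge1}\rho^{2i}\epsilon_s^2\epsilon_t^2\epsilon_{t-i}^2. \tag{17}$$

By (15), the series then still converges when $\Delta_m$ is replaced by $a_n^{-4}W_n\max_{t\le n}|M_t|^2$. Together with (16), this gives $C_T=O((\log T)^{4/\alpha+3\eta})$ a.s., as required.

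Condition (T) implies $P(|\epsilon_1\epsilon_2|>x)\le Cx^{-\alpha}\log x$ for $x\ge2$. Put $\tau=(nm^3)^{1/\alpha}$. Let $E_m$ be the event that
$$|\epsilon_t|\le\tau\quad\text{and}\quad|\epsilon_t\epsilon_{t-i}|\le\tau\rho^{-i/2}\qquad\text{for all }t\le n,\ i\ge1.$$
A union bound gives $P(E_m^c)\le Cm^{-2}$, so $E_m$ holds eventually. For $\alpha<r<\min(2,2\alpha)$, integrating the tails gives
$$E(|\epsilon|^r;|\epsilon|\le\tau)\le C\tau^{r-\alpha},$$
$$E(|\epsilon_1\epsilon_2|^r;|\epsilon_1\epsilon_2|\le\tau\rho^{-i/2})\le C(m+i)(\tau\rho^{-i/2})^{r-\alpha}.$$

Write $\Delta_m=\Delta_m'+\Delta_m''$, where $\Delta_m''$ collects the terms with $s\in\{t,t-i\}$. Powers below one are subadditive, and $E|\epsilon|^{r/2}<\infty$. Independence therefore gives

$$E\{(\Delta_m')^{r/2};E_m\}\le Ca_n^{-2r}n^2m\,\tau^{2(r-\alpha)}=Cm^{1+6(r-\alpha)/\alpha},$$

$$E\{(\Delta_m'')^{r/4};E_m\}\le Ca_n^{-r}n\,\tau^{r-\alpha}=Cm^{3(r-\alpha)/\alpha}.$$

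Divide these bounds by $m^{(4/\alpha+\eta)r/2}$ and $m^{(4/\alpha+\eta)r/4}$, respectively. As $r\downarrow\alpha$, the resulting exponents of $m$ tend to $-1-\eta\alpha/2$ and $-1-\eta\alpha/4$. Both series thus converge for $r$ close to $\alpha$. Since $r/2<1$, this proves (17). □

The exponent doubles because least squares uses a shock twice. The shock first moves the estimate, as a response, and then multiplies the error in that estimate, as a regressor.

Now suppose that the unit roots are estimated too, by regressing $y_t$ on $p=q+\deg U$ lags. For $\omega=\pm1$, put $S_t^\omega=\sum_{s\le t}\omega^s\epsilon_s$.

Under (S), the normalized partial sums of the errors and of their squares converge jointly in the Skorokhod topology. The limit is a symmetric $\alpha$-stable Lévy process together with its quadratic variation (Resnick [14]; see also [2]). Applying this to even and odd times separately gives

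$$\big(S^{+}_{[Tr]}/a_T,\ S^{-}_{[Tr]}/a_T,\ W_{[Tr]}/a_T^2\big)_{0\le r\le1}\ \Rightarrow\ (L_+,L_-,[L]). \tag{18}$$

Here $L_+$ and $L_-$ are the sum and the difference of two independent copies of such a process, and $[L]$ is their common quadratic variation.

**Theorem 3.** *Assume (1) and (S), with $U$ equal to $1-z$, $1+z$ or $1-z^2$. For every $\theta\in\Theta_q$, unrestricted least squares of order $p$ satisfies*

$$\frac{C_T-C_{[T/2]}}{T^{2/\alpha-1}}\ \Rightarrow\ \sum_{\omega:\,U(\omega)=0}\int_{1/2}^1H_\omega(r)^2\,dr,\qquad H_\omega(r)=\frac{L_\omega(r)\{L_\omega(r)^2-[L](r)\}}{2\int_0^rL_\omega(s)^2\,ds}.$$

*The limit is almost surely positive.*

*Proof.* We use the transformation of Chan and Wei [3]. For each root $\omega$ of $U$, let $u_t^\omega=\omega^{t-1}S_{t-1}^\omega$. The polynomials $z^iU(z)$, $0\le i<q$, and $\phi(z)/(1-\omega z)$ form a basis of the polynomials of degree below $p$. So we may take $x_t$ and the $u_t^\omega$ as regressors. They satisfy

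$$u_{t+1}^\omega=\omega u_t^\omega+\epsilon_t,\qquad M_t^\omega:=\sum_{s\le t}u_s^\omega\epsilon_s=\frac\omega2\{(S_t^\omega)^2-W_t\}.$$

All stochastic bounds below are uniform in $t\le T$. By (18), $M_t^\omega=O_P(a_T^2)$. By (15), Jensen's inequality and subadditivity, $E\max_{t\le T}|M_t|^r\le CT$ for each $0<r<\alpha$. Choosing $r$ with $1/r<2/\alpha-1/2$ gives

$$M_t=o_P(a_T^2/\sqrt T). \tag{19}$$

For the cross products we use the recursion behind Lemmas 1 and 2 of [11]. If $\zeta_{s+1}=F\zeta_s+e\,\epsilon_s$ and $\zeta_1=0$, then

$$(\mathrm{Id}-\omega F)\sum_{s\le t}\zeta_su_s^\omega=-\zeta_{t+1}u_{t+1}^\omega+F\sum_{s\le t}\zeta_s\epsilon_s+\omega eM_t^\omega+eW_t.$$

Take $\zeta_s=x_s$ or $\zeta_s=u_s^{-\omega}$. In both cases $\mathrm{Id}-\omega F$ is invertible and the right side is $O_P(a_T^2)$. So all the cross products are $O_P(a_T^2)$.

Normalize the regressors as
$$z_t=\big(x_t'/a_T,\ (u_t^\omega/(a_T\sqrt T))_\omega\big)'.$$
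Then $\sum_{t\le T}|z_t|^2=O_P(1)$. For $t\ge T/3$, the off-diagonal blocks of $\sum_{s\le t}z_sz_s'$ are $o_P(1)$. Its diagonal blocks have inverses of size $O_P(1)$, by Lemma 3(iii) and (18). By (19),
$$\sum_{s\le t}z_s\epsilon_s=\frac{a_T}{\sqrt T}\big(o_P(1),\ (M_t^\omega/a_T^2)_\omega\big)'.$$
Hence, for $T/2<t\le T$,

$$\delta_t=\sum_\omega\frac{u_t^\omega M_{t-1}^\omega}{\sum_{s<t}(u_s^\omega)^2}+o_P(1)\,\frac{a_T}{\sqrt T}\,|z_t|.$$

The squared remainders sum to $o_P(a_T^2/T)$. The main term has the form $(a_T/T)\sum_\omega\omega^tH_{\omega,T}(t/T)$. By (18), the step functions $H_{\omega,T}$ converge jointly in law to the $H_\omega$ in $L^2[1/2,1]$.

When both roots are present, the mixed term in the sum of squares carries the factor $(-1)^t$. Viewed as a step function of $t/T$, this factor is bounded and tends weakly to zero, so the mixed term vanishes in the limit. Since $a_T^2/T=T^{2/\alpha-1}$, the convergence follows.

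For positivity, note that $L_\omega$ is almost surely bounded away from zero on some interval $[1/2,1/2+\eta)$. If $H_\omega$ vanished almost everywhere on that interval, the right-continuous process $L_\omega^2-[L]$ would vanish identically there. But it jumps by $2L_\omega(r-)\Delta L_\omega(r)\ne0$ at each jump of $L_\omega$ inside the interval, and such jumps are dense. □

By Theorems 2 and 3, imposing a simple real unit root saves least squares at least order $T^{2/\alpha-1}$ in probability. For Cauchy errors and $U=1-z$, the cost is at least of order $T$ when the root is estimated. It is $(\log T)^{4+o(1)}$ when the root is imposed, and $O_P((\log T)^2)$ for $\hat y^*$.

## 4. Conclusions

The logarithmic cost found by Wei and by Lin and Wei does not extend to errors with tail index $\alpha<2$ and finite Fisher information, whatever forecaster is used. The optimal order is $(\log T)^{2/\alpha}$, and the convergence of $\mathcal I(b)$ characterizes the attainable almost sure bounds. Under (S), least squares has twice the optimal exponent even when the unit roots are imposed. It pays a power of $T$ for estimating simple real unit roots.

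We have not identified the best constant on the scale $(\log T)^{2/\alpha}$. The lower bound allows arbitrary unit roots, but the matching forecaster needs a finite list of candidates. It therefore does not cover complex unit roots at entirely unknown frequencies.
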